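\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Sharp minimax regret of full adaptation under double sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vector of Gaussian means is divided into $m$ groups of size $d$, at most $s$ of which are nonzero. We ask how closely one estimator can match, at every signal, the best procedure that ignores the labels of the groups and of their entries. This benchmark includes sparse group Lasso and sparse group Slope with oracle tuning. For bounded means and $d\gtrsim\log m$, we prove that the minimax regret is
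\[
d^{O(1)}\min\left\{s,\ \exp\left[(1+o(1))\left(\frac{\log^2 d}{4\log\log d}+\frac{2\pi}{\sqrt3}\sqrt{\frac{\log s}{\log\log s}}\right)\right]\right\}
\]
up to an additive constant, and that a tuning-free estimator attains it. The second term in the exponent comes from the Hardy--Ramanujan formula for integer partitions. The same law governs hierarchical empirical Bayes, where each group has its own unknown prior. There we find an all-or-nothing transition at $\log m=\log^2d/(4\log\log d)$. Below it, treating the groups separately is asymptotically minimax, including the constant. Above it, pooling makes the regret per group smaller than every power of $1/d$.
\end{abstract}

\noindent\textit{Key words}: double sparsity, adaptation, minimax regret, hierarchical empirical Bayes, integer partitions.

\section{Introduction}

A vector whose coordinates form $m$ groups of size $d$ is double sparse if at most $s$ groups and at most $ss_0$ coordinates are nonzero. The standard estimator for this structure is the sparse group Lasso \cite{simon}, whose sample complexity and error were studied in \cite{czz}. Extending the method of \cite{blt}, Li, Zhang and Yin \cite{lzy} showed that it attains the minimax rate $s\log(em/s)+ss_0\log(ed/s_0)$. They also gave a sparse group Slope that does not need $s$, and left adaptation to $s_0$ open.

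At the level of rates, adaptation is possible by complexity penalization in the sequence model \cite{ag}, and by iterative thresholding under a restricted isometry condition \cite{zlly}. But $(s,s_0)$ is a coarse description of a signal. Active groups differ in how many nonzero entries they have and in how large these are, and the best estimator depends on all of this. We therefore study a much stronger form of the question. An oracle sees the signal and picks the best estimator among all those that ignore labels. How much must a statistician lose to this oracle?

Without groups, this is the compound decision problem of Robbins \cite{robbins,hr}, and the loss is very small. For $d$ bounded means the total empirical Bayes regret is polylogarithmic \cite{jz}. It is at least of order $(\log d/\log\log d)^2$ \cite{pw}, and a recent matching upper bound is reported in \cite[Section 2.4]{kpt}. The best coordinatewise rule is nearly as good as the best equivariant one \cite{gr,hnw}.

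With groups, these results suggest two approaches. One can treat each group separately and pay a regret proportional to $m$. One can also treat a group as a single observation in $\R^d$ and use multivariate empirical Bayes \cite{sg}. The resulting bounds contain a factor of order $(\log m)^d$ and become empty before $d$ reaches $\log m$. Borrowing strength across groups has been quantified for particular hierarchical priors \cite{nguyen,gbp}. To our knowledge the nonparametric minimax regret for growing groups was not known, even roughly.

\subsection{Our contributions}
\begin{itemize}
\item We determine the minimax regret over bounded double sparse signals, with sharp constants in the exponent (Theorem \ref{main}). It is larger than every power of $\log s$, in contrast with the ungrouped problem.
\item We give one estimator, free of $s$, $s_0$ and the signal amplitude, that attains this regret (Theorem \ref{oracle}).
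\item We find the number of groups at which borrowing strength becomes possible in the worst case, and show that the transition is all-or-nothing (Theorem \ref{threshold}).
\end{itemize}
The results concern orthogonal designs, and we make no claim of computational efficiency.

\section{Statement of the problem}

\subsection{Model description}
Let $p=md$. We observe the $d\times m$ array
\[
Y=\beta+\xi,
\]
where $\xi$ has independent $\mathcal N(0,1)$ entries. The columns $Y_j,\beta_j\in\R^d$ are the groups. This is the regression model of \cite{lzy} with $X^TX=nI$, with risks measured in units of $\sigma^2/n$. Let $\mathcal{DS}_M(s,s_0)$ be the set of arrays in $[-M,M]^{p}$ with at most $s$ nonzero columns and at most $ss_0$ nonzero entries.

Let $\mathcal W$ be the group generated by permutations of the columns and permutations of the entries of any single column. An estimator $T$ is \emph{symmetric} if $T(wY)=wT(Y)$ for all $w\in\mathcal W$. Sparse group Lasso and Slope are symmetric for every choice of their weights. With $R(T,\beta)=\E\|T(Y)-\beta\|^2$, the oracle risk and the minimax regret are
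\[
R^*(\beta)=\inf_{T\ \mathrm{symmetric}}R(T,\beta),\qquad
\cR(\Theta)=\inf_{\hat\beta}\sup_{\beta\in\Theta}\{R(\hat\beta,\beta)-R^*(\beta)\}.
\]
Let $B$ be uniform on the orbit $\mathcal W\beta$. A symmetric rule has constant risk on the orbit, and the Bayes rule $T^*=\E[B\mid Y]$ is symmetric. Hence $R^*(\beta)$ is the Bayes risk of this prior.

We also consider random coefficients. Let $\Pi$ be a law on the distributions on $[-M,M]$. Draw $G_1,\dots,G_m$ independently from $\Pi$, and then the entries of $\beta_j$ independently from $G_j$. Write $\mmse(\Pi)$ for the Bayes risk of one column, and set
\[
\cR_H(m,d)=\inf_{\hat\beta}\sup_\Pi\{\E\|\hat\beta-\beta\|^2-m\cdot\mmse(\Pi)\}.
\]
The Bayes rule for $\Pi$ is symmetric, so $\E R^*(\beta)\le m\cdot\mmse(\Pi)$. Therefore
\begin{equation}\label{compare}
\cR_H(m,d)\le\cR([-M,M]^p).
\end{equation}

\subsection{Notation and preliminaries}
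Throughout,
\[
a(d)=\frac{\log^2d}{4\log\log d},\qquad b(s)=\frac{2\pi}{\sqrt3}\sqrt{\frac{\log s}{\log\log s}},\qquad \Psi(s,d)=a(d)+b(s).
\]
Stirling's formula gives
\begin{equation}\label{stirling}
\tfrac12\sum_{k\ge1}\log_+(x/k!)\sim a(x)\qquad(x\to\infty).
\end{equation}
Unless stated otherwise, $M>0$ is fixed and constants may depend on it.

For a positive density $f$, let $\|g\|_f^2=\int g^2/f$, so that $\|g\|_1\le\|g\|_f$. The squared Hellinger distance $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ satisfies $H^2\le\int(f-g)^2/(f+g)\le2H^2$. The operator $\Sym$ averages a function over all permutations of its arguments.

Let $\varphi_x$ be the $\mathcal N(x,1)$ density. For a distribution $G$ on $[-M,M]$, let $\mu_k(G)$ be its moments, $f_G=\int\varphi_x\,dG(x)$ its marginal density and $t_G$ its posterior mean function. For $\theta\in\R^d$ and a distribution $Q$ on $\R^d$, put
\[
P_\theta=\Sym(\varphi_{\theta_1}\otimes\dots\otimes\varphi_{\theta_d}),\qquad P_Q=\int P_\theta\,dQ(\theta).
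\]
Let $t_Q$ be the posterior mean under the symmetrization of $Q$. Under $\Pi$, a column has density $F_\Pi=\int f_G^{\otimes d}\,d\Pi(G)$ and posterior mean $t_\Pi$.

With the Hermite polynomials $\He_k$ and $h_k=\varphi_0\He_k/k!$, we have $\varphi_x=\sum_{k\ge0}x^kh_k$. For $k\ge1$ and a constant $A=A(M)$,
\begin{equation}\label{hermite}
\int\He_kf_G=\mu_k(G),\quad \int\He_k^2f_G\le k!(1+M^2)^k,\quad M^k\|h_k\|_{f_G}\le\gamma_k:=\frac{A^k}{\sqrt{k!}}.
\end{equation}
The first two facts follow from $\He_k(x+z)=\sum_j\binom kjx^j\He_{k-j}(z)$. The third follows from the second, because Jensen's inequality gives $\varphi_0^2/f_G\le e^{M^2}\varphi_{-\mu_1(G)}$.

Section \ref{sec:dim} bounds the effective dimension of the family $\{P_\theta\}$, and Section \ref{sec:upper} turns this into a regret bound. Section \ref{sec:lower} gives the matching lower bound. Section \ref{sec:random} treats the transition for random coefficients. Proofs are in the appendix.

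\section{Bound on the effective dimension}\label{sec:dim}

Let $\chi(x)=x^2/(1+|x|)$. This function is convex, and $\chi(x+y)\le2\chi(x)+2\chi(y)$. For a positive density $f$ and an integrable $v$, define
\[
\omega(f,v)=\int f\,\chi\Big(\frac{f-v}f\Big)=\int\frac{(f-v)^2}{f+|f-v|}.
\]
Then $\omega$ is jointly convex, and
\begin{equation}\label{omega}
\begin{gathered}
\chi(\|f-v\|_1)\le\omega(f,v)\le\|f-v\|_1,\qquad \omega(f,f-u-w)\le2\|u\|_f^2+2\|w\|_1,\\
H^2(f,g)\le4\omega(f,v)+4\omega(g,v).
\end{gathered}
\end{equation}
For the last inequality, use $(f-g)^2/S\le2S\chi((f-g)/S)$ with $S=f+g$, and note that $S\chi(r/S)$ decreases in $S$.

\begin{definition}
$N_M(d,\varepsilon)$ is the least dimension of a linear space $V\subset L^1(\R^d)$ such that every $\theta\in[-M,M]^d$ has some $v_\theta\in V$ with $\omega(P_\theta,v_\theta)\le\varepsilon$.
\end{definition}

We treat low and high Hermite degrees differently. Set $K=\lceil3\log d/\log\log d\rceil$ and $q_x=\sum_{k\le K}x^kh_k$. For large $d$,
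\begin{equation}\label{tail}
d\gamma_k\le e^{-k}\quad(k>K),\qquad\text{and so}\qquad\sum_{k>K}\gamma_k\le1/d.
\end{equation}

\begin{lemma}\label{low}
Let $d\to\infty$ and $d/2\le n\le d$. There is a space $V_n\subset L^1(\R^n)$ with $\log\dim V_n\le(1+o(1))a(d)$ such that, for every $x\in[-M,M]^n$, the function $\Sym(q_{x_1}\otimes\dots\otimes q_{x_n})$ is within $L^1$ distance $\exp(-\log^6d)$ of $V_n$.
\end{lemma}

Its proof uses the complex Gaussian representation and the bound on elementary symmetric polynomials of Han and Niles-Weed \cite{hnw}.

\begin{theorem}\label{dim}
As $s,d\to\infty$,
\[
\log N_M(d,1/s)\le(1+o(1))\Psi(s,d),\qquad \max_{n\le d}\log N_M(n,1/s)\le C\Psi(s,d).
\]
\end{theorem}

\begin{remark}
The two terms have the following meaning. One group reveals its $k$-th moment to accuracy about $\sqrt{k!/d}$. By \eqref{stirling}, about $e^{a(d)}$ types of group can be told apart. Higher moments are invisible in one group, but $s$ groups reveal averages of products $\mu_{\lambda_1}\mu_{\lambda_2}\cdots$ roughly when $\lambda_1!\lambda_2!\cdots\le s$. There are about $e^{b(s)}$ such integer partitions $\lambda$.
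\end{remark}

\section{Main results for the pooled estimator}\label{sec:upper}

Put $\ell=\log(3p)$. Let $\mathcal Q$ be the set of distributions with at most $m$ atoms, all in $p^{-1}\mathbb Z^d\cap[-\ell,\ell]^d$, and with weights in $m^{-2}\mathbb Z$. If $Q$ has $J$ atoms, set $\len(Q)=4Jd\ell$. Counting gives $\sum_Qe^{-\len(Q)}\le1$. The \emph{pooled estimator} is
\begin{equation}\label{est}
\hat Q=\arg\max_{Q\in\mathcal Q}\Big\{\sum_{j=1}^m\log P_Q(Y_j)-4\len(Q)\Big\},\qquad\hat\beta_j=t_{\hat Q}(Y_j),
\end{equation}
with ties broken in a fixed order. It is symmetric, and it is a minimum complexity estimator in the sense of \cite{bc}.

Two lemmas are needed. The first is a version of the regret--Hellinger inequality of \cite{jz}.

\begin{lemma}\label{score}
Let $\ell\ge1$. Let two priors on $[-\ell,\ell]^d$ have marginal densities $f,g$ and posterior means $t_f,t_g$. Then, with an absolute constant $C$,
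\[
\int\|t_f-t_g\|^2f\le Cd\{\ell^6H^2(f,g)+e^{-\ell}\}.
\]
\end{lemma}

The second shows that the oracle gains little by coupling the columns, as Slope does. Its proof combines the permanent bound of \cite{hnw} with the noise splitting idea of \cite{hnsw}. Let $\bar Q=m^{-1}\sum_j\delta_{\beta_j}$ and $\bar T_j=t_{\bar Q}(Y_j)$.

\begin{lemma}\label{gap}
Let $\beta\in[-M,M]^p$ have at most $s\ge1$ nonzero columns, and put $N_*=\min\{s,\,1+N_{\sqrt2M}(d,1/s)\}$. Under the uniform prior on $\mathcal W\beta$,
\[
\E\|\bar T-T^*\|^2\le C(dM^2+1)\,\ell N_*,
\]
where $C$ is absolute.
\end{lemma}

\begin{theorem}\label{oracle}
Let $\beta$ and $N_*$ be as in Lemma \ref{gap}, with any $M\le\ell$. The estimator \eqref{est} satisfies
\[
R(\hat\beta,\beta)\le R^*(\beta)+Cd^2\ell^8N_*,
\]
where $C$ is absolute.
\end{theorem}

The signals that make double sparse estimation hardest have amplitude up to order $\sqrt{\log p}$. Part (i) of the next result covers this range.

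\begin{corollary}\label{cor}
(i) Fix $C_0$ and let $p\to\infty$ with $d\le\exp(\log^{1/4}p)$. Then $R(\hat\beta,\beta)\le R^*(\beta)+p^{o(1)}$, uniformly over $\|\beta\|_\infty\le C_0\sqrt{\log p}$.

(ii) For fixed $M$ and large $d$, apply \eqref{est} to each column separately, viewed as $d$ groups of size one. The regret on $[-M,M]^p$ is at most $Cm\log^9d$.
\end{corollary}

\begin{remark}
The oracle risk is a Bayes risk, so it is at most the minimax risk of any $\mathcal W$-invariant set containing $\beta$. In the setting of (i), $\hat\beta$ is therefore asymptotically minimax with constant one on every invariant subset of the cube whose minimax risk is at least $p^{\varepsilon}$. This includes the double sparse classes with $ss_0\ge p^\varepsilon$, intersected with the cube.
\end{remark}

\section{Minimax lower bound}\label{sec:lower}

Let $\mathcal D(m)$ be the minimax risk, in loss $H^2$, of estimating a density in the convex class $\mathcal F=\{F_\Pi\}$ from $m$ independent observations. The following reduction rests on the relation between mismatched estimation and relative entropy \cite{verdu}, in the form used for diffusion models \cite{chen}.

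\begin{lemma}\label{reduce}
$m\mathcal D(m)\le\cR_H(m,d)\log p+M^2/p$.
\end{lemma}

Next we construct many distinguishable types of group. Let $U$ be the uniform law on $[-M,M]$, and for a signed measure $\nu$ put
\[
\|\nu\|_*=\sup_{k\ge1}|\mu_k(\nu)|\big/\sqrt{k!(1+M^2)^k}.
\]
By \eqref{hermite} and the Cauchy--Schwarz inequality,
\begin{equation}\label{star}
H(f_G,f_{G'})\ge\tfrac12\|G-G'\|_*.
\end{equation}

\begin{lemma}\label{types}
Fix $\delta\in(0,1/10)$. For large $d$ there are $N_0=\lceil e^{(1-5\delta)a(d)}\rceil$ distributions $G_\alpha\ge U/2$ on $[-M,M]$ whose pairwise $\|\cdot\|_*$ distances are at least $d^{-1/2+\delta}$. From $d/2$ or more observations of $f_{G_\alpha}$, maximum likelihood identifies $\alpha$ with error probability at most $\exp(-d^\delta)$.
\end{lemma}

\begin{theorem}\label{lower}
Fix $\varepsilon>0$. For all large $m,d$ with $d\ge\sqrt{\log m}$,
\[
\cR_H(m,d)\ge\frac{c}{\log p}\min\{m,\ e^{(1-\varepsilon)\Psi(m,d)}\}.
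\]
\end{theorem}

Combining the two directions gives our main result.

\begin{theorem}\label{main}
Fix $M>0$.

(i) Let $m,d\to\infty$ with $d\ge\sqrt{\log m}$. Both $\log\cR_H(m,d)$ and $\log\cR([-M,M]^p)$ equal
\[
\min\{\log m,\ (1+o(1))\Psi(m,d)\}+O(\log\log d).
\]

(ii) Let $s,d\to\infty$ with $s\le m$ and $d\ge64M^{-2}\log m$. Uniformly in $1\le s_0\le d$,
\[
\log\big(1+\cR(\mathcal{DS}_M(s,s_0))\big)=\min\{\log s,\ (1+o(1))\Psi(s,d)\}+O(\log d).
\]
The estimator \eqref{est} attains the bound in (ii).
\end{theorem}

In (ii), $s_0$ and $m$ enter only through the term $O(\log d)$, which is $o(\Psi)$.

\section{Random coefficients}\label{sec:random}

By concavity of $\mmse$, the quantity $r(d)=\cR_H(1,d)$ is the classical minimax regret for $d$ means drawn from one unknown prior on $[-M,M]$. Polyanskiy and Wu \cite[Theorem 1]{pw} proved that $r(d)\ge c(\log d/\log\log d)^2$. We use only $r(d)\to\infty$. Treating the groups separately gives $\cR_H(m,d)\le m\,r(d)$, and the next theorem says when this can be improved.

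\begin{theorem}\label{threshold}
Fix $M>0$ and $\varepsilon\in(0,1/2)$, and let $d\to\infty$.

(i) If $\log m\le(1-\varepsilon)a(d)$, then $\cR_H(m,d)=(1-o(1))\,m\,r(d)$.

(ii) If $\log m\ge(1+\varepsilon)a(d)$, then $d^k\,\cR_H(m,d)/m\to0$ for every fixed $k$.
\end{theorem}

In particular, no polynomial number of groups helps in the worst case, while a quasi-polynomial number removes essentially all the regret per group.

\section{Discussion}

We have determined the cost of adapting to the whole two-level structure of a signal.
\begin{itemize}
\item The guarantees in \cite{czz,lzy,zlly} are worst-case bounds up to constant factors, for general designs. For orthogonal designs, Theorem \ref{oracle} compares with the best symmetric procedure at each signal, with leading constant one.
\item The polylogarithmic regret of ungrouped empirical Bayes \cite{jz,pw} does not survive grouping. It is replaced by the number of distinguishable types times a number of integer partitions.
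\item Symmetry within groups removes the exponential dependence on $d$ in multivariate empirical Bayes \cite{sg}. The regret is $m^{o(1)}$ whenever $a(d)=o(\log m)$.
\end{itemize}
Several problems remain. Our sharp constants assume a fixed amplitude, and for growing amplitudes we have only upper bounds. The estimator \eqref{est} involves an exhaustive search. It is also open whether a comparable regret is possible under the restricted eigenvalue conditions of \cite{lzy}.

\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma \ref{low}}
\textbf{Step 1: cells.} For $1\le k\le K$, cut $[-1,1]$ into intervals of length at most $\delta_k=1/(\gamma_k\sqrt d\log^2d)$. Put two distributions in the same cell if their values of $\mu_k/M^k$ lie in the same interval for each such $k$. By \eqref{stirling}, the logarithm of the number of cells is at most
\[
\sum_{k\le K}\log(1+2/\delta_k)\le\tfrac12\sum_k\log_+(d/k!)+O(K^2)=(1+o(1))a(d).
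\]
Choose a representative of each cell. Given $x$, let $G_x$ be its empirical distribution, $G_0$ the representative of its cell, and $f=f_{G_0}$. We work in the Hilbert space with norm $\|\cdot\|_f$ and in its tensor powers. The vectors $\psi_i=q_{x_i}-f$ have bounded norms and are orthogonal to the unit vector $f$. Their mean satisfies
\[
\|\bar\psi\|_f\le K/(\sqrt d\log^2d)+1/d=o(d^{-1/2}).
\]

\textbf{Step 2: a spectral gap.} Let $\Gamma=n^{-1}\sum_i\psi_i\otimes\psi_i+n\bar\psi\otimes\bar\psi$, so that $\tr\Gamma\le C$. We claim that in operator norm
\[
\Gamma=\Gamma_0+o(1),\qquad\Gamma_0=\int(\varphi_z-f)\otimes(\varphi_z-f)\,dG_0(z).
\]
The last term of $\Gamma$ is $o(1)$, and replacing $q_{x_i}$ by $\varphi_{x_i}$ costs $O(1/d)$. Expanding in powers of $z$, the remaining difference has norm at most
\[
C\sum_{k,l\ge0}\gamma_k\gamma_l\,M^{-k-l}|\mu_{k+l}(G_x)-\mu_{k+l}(G_0)|,\qquad\gamma_0=1.
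\]
This tends to zero uniformly, since $\sum\gamma_k<\infty$ and $\delta_k\to0$ for each fixed $k$.

Let $\eta=\int\min_{|z|\le M}\varphi_z>0$, and write $\varphi_z=\eta\nu+(1-\eta)\nu_z$ with densities $\nu,\nu_z$. The quadratic form of $\Gamma_0$ at $uf$ is
\[
\operatorname{Var}_{z\sim G_0}\Big(\int u\varphi_z\Big)\le(1-\eta)^2\,\E_z\int u^2\nu_z\le(1-\eta)\int u^2f.
\]
Hence $\|\Gamma\|_{op}\le1-\eta+o(1)$. With $\tau=1+\eta/2$, it follows that $\det(I-\tau\Gamma)^{-1}\le C$.

\textbf{Step 3: decay in the degree.} Write $\Sym\bigotimes_i(f+\psi_i)=\sum_{l=0}^nS_l$, where $S_l$ collects the terms with exactly $l$ factors $\psi$. Terms with these factors in different sets of positions are orthogonal. Thus $\|S_l\|^2=\binom nl\|\Xi_l\|^2$, where $\Xi_l$ is the average of $\psi_{i_1}\otimes\dots\otimes\psi_{i_l}$ over distinct indices.

Let $\zeta$ be a standard complex Gaussian vector in the complex span of the $\psi_i$, and let $z_i=\langle\psi_i,\zeta\rangle$. A symmetric tensor of order $l$ satisfies $\E|\langle\Xi,\zeta^{\otimes l}\rangle|^2=l!\|\Xi\|^2$. If $\sigma_l$ denotes the elementary symmetric polynomial, we obtain
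\[
\|S_l\|^2=\E|\sigma_l(z)|^2\Big/\Big(l!\binom nl\Big).
\]
Put $W=n^{-1}\sum|z_i|^2+n|n^{-1}\sum z_i|^2=\langle\Gamma\zeta,\zeta\rangle$. For complex $w$, the AM--GM inequality gives
\[
\prod_i|1+wz_i|^2\le(1+1/n+|w|^2W)^n\le e(1+|w|^2W)^n.
\]
Cauchy's coefficient estimate and $\inf_{u>0}u^{-l}(1+u)^n\le(n+1)\binom nl$ now give $|\sigma_l(z)|^2\le e(n+1)\binom nlW^l$. Therefore
\[
\|S_l\|^2\le e(n+1)\frac{\E W^l}{l!}\le e(n+1)\tau^{-l}\det(I-\tau\Gamma)^{-1}\le Cd\,\tau^{-l}.
\]
The terms with $l>l_0=\log^7d$ have total $L^1$ norm at most $\exp(-\log^6d)$. The others lie in the span of the functions $\Sym(h_{k_1}\otimes\dots\otimes h_{k_l}\otimes f^{\otimes(n-l)})$ with $l\le l_0$ and $0\le k_i\le K$. This span has dimension at most $(l_0+1)^{K+1}=d^{O(1)}$. Take $V_n$ to be the sum of these spans over all cells. \qed

\subsection{Proof of Theorem \ref{dim}}
Let $L=\log s$. For $k>K$ put $E_k=-2\log(d\gamma_k)$, so that $E_k\ge2k$ by \eqref{tail}. For a partition $\lambda$ whose parts all exceed $K$, put $E(\lambda)=\sum_iE_{\lambda_i}$.

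\textbf{Step 1: expansion.} Insert $\varphi_{\theta_i}=q_{\theta_i}+\sum_{k>K}\theta_i^kh_k$ into $\Phi=\bigotimes_i\varphi_{\theta_i}$ and multiply out. The \emph{shape} of a term is the partition formed by its indices $k>K$. At most $d^r$ terms have a given shape with $r$ parts. The norm $\|\cdot\|_\Phi$ is multiplicative on tensor products, and $\|q_x\|_{\varphi_x}\le1+1/d$. So the terms of shape $\lambda$ have total norm at most $e^{1-E(\lambda)/2}$.

\textbf{Step 2: counting shapes.} Let $t=\pi/\sqrt{3L\log L}$, so that $tL=b(s)/2$, and let
\[
Z=\sum_\lambda e^{-tE(\lambda)}=\prod_{k>K}(1-e^{-tE_k})^{-1}.
\]
Put $K_1=\max\{\log d,\ t^{-1}\log^{-3}(1/t)\}$. Each factor with $k\le K_1$ is at most $1/t$. For $k>K_1$ we have $E_k=\log k!-O(k)\ge(1-o(1))k\log(1/t)$. Since $-\sum_{k\ge1}\log(1-e^{-uk})\le\pi^2/(6u)$,
\[
\log Z\le\frac{(1+o(1))\pi^2}{6t\log(1/t)}+\log d\log L=\Big(\frac12+o(1)\Big)b(s)+\log d\log L.
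\]
The last term is at most $\log^{3/2}d+\log^3L=o(\Psi)$.

Keep the shapes with $E(\lambda)\le L'=(L+2\log Z+4)/(1-2t)$. Their number is at most $e^{tL'}Z\le\exp\{b(s)+o(\Psi)\}$. The sum $u$ of the discarded terms satisfies
\[
\|u\|_\Phi\le e\cdot e^{-(1/2-t)L'}Z=e^{-1}s^{-1/2}.
\]
By joint convexity of $u^2/\Phi$, the same bound holds for $\|\Sym u\|_{P_\theta}$.

\textbf{Step 3: the kept terms.} After symmetrization, a term of shape $\lambda=(\lambda_1,\dots,\lambda_r)$ is a multiple of
\[
\Sym(h_{\lambda_1}\otimes\dots\otimes h_{\lambda_r}\otimes S),
\]
where $S$ is a symmetrized product of $d-r$ functions $q_x$. All such $S$ lie in a space of dimension at most $(d+1)^{K+1}=e^{O(a(d))}$. By \eqref{omega},
\[
\log N_M(d,1/s)\le b(s)+o(\Psi)+O(a(d)).
\]
The same argument, with the same $K$ and $E_k$, applies to $n\le d$ coordinates. This proves the second claim. It also proves the first when $L\ge\log^5d$, since then $a(d)=o(b(s))$.

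If $L<\log^5d$, then $r\le L'\le d/2$. Replace each $S$ by its approximation in $V_{d-r}$ from Lemma \ref{low}. The total $L^1$ error is at most
\[
\Big(1+\sum_{k>K}\gamma_k\Big)^d\exp(-\log^6d)\le\frac1{4s}.
\]
By \eqref{omega}, the resulting function $v$ has $\omega(P_\theta,v)\le1/s$. It lies in a fixed space of dimension $\exp\{a(d)+b(s)+o(\Psi)\}$. \qed

\subsection{Proof of Lemma \ref{score}}
Fix all coordinates except $y_i$, and regard $u=(f-g)/(f+g)$ as a function of $y_i$. Both $f/\varphi_0(y_i)$ and $g/\varphi_0(y_i)$ are Laplace transforms of positive measures on $[-\ell,\ell]$. Taking the real part of the denominator shows that $u$ is analytic in the strip $|\Im y_i|\le1/\ell$, with $|u|\le1/\cos1<2$.

Let $I$ be an interval of length $1/(2\ell)$, and let $n=\lceil5\ell\rceil$. The Taylor polynomial $P$ of $u$ of degree $n$ at the midpoint satisfies $|u-P|\le2^{-n}$ and $|u'-P'|\le C\ell2^{-n}$ on $I$. Markov's inequality $\|P'\|_{L^2(I)}\le Cn^2|I|^{-1}\|P\|_{L^2(I)}$ gives
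\[
\int_I(u')^2\le C\ell^6\int_I(u^2+4^{-n}).
\]
If $I$ meets $[-5\ell,5\ell]$, then $|\partial_i\log(f+g)|\le7\ell$ on $I$. So the same inequality holds with weight $f+g$ and a larger $C$.

Direct differentiation gives $u'=\frac12(1-u^2)(t_f-t_g)_i$. Hence $|(t_f-t_g)_i|\le2|u'|+2\ell|u|$. The region $|y_i|>5\ell$ has $f$-measure at most $2e^{-8\ell^2}$. Cover $[-5\ell,5\ell]$ by disjoint intervals $I$, integrate over the other coordinates, and sum over $i$. Since $\int u^2(f+g)\le2H^2(f,g)$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{gap}}
\textbf{Step 1: splitting the noise.} Write $Z=B+\xi'/\sqrt2$ and $Y=Z+\xi''/\sqrt2$, with independent standard Gaussian arrays $\xi',\xi''$. Given $(B,Y)$, the law of $Z$ is $\mathcal N((B+Y)/2,I/4)$. Let $\mathbb P$ be the law of $(Z,Y)$, and let $\mathbb P_0$ be the product of its column marginals. The conditional means of $Z$ given $Y$ under these two laws differ by $(T^*-\bar T)/2$.

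Under $\mathbb P_0(\cdot\mid Y)$ the columns of $Z$ are independent. By Hoeffding's lemma, $Z$ is then sub-Gaussian with variance proxy $v=(dM^2+1)/4$. By the variational formula for relative entropy, a change of measure moves its mean by a squared distance of at most $2v\KL$. Both laws use the same channel from $Z$ to $Y$, so the chain rule gives
\begin{equation}\label{gapkl}
\E\|T^*-\bar T\|^2\le8v\,\E\KL(\mathbb P_{Z|Y}\|\mathbb P_{0,Z|Y})\le8v\KL(\mathbb P_Z\|\mathbb P_{0,Z}).
\end{equation}

\textbf{Step 2: a permanent.} Let $P_j=P_{\sqrt2\beta_j}$ and $\Gamma_{jk}=\int P_jP_k/\sum_iP_i$. The matrix $\Gamma$ is positive semidefinite and doubly stochastic, so its eigenvalues lie in $[0,1]$. Expanding the square shows that the second moment of $d\mathbb P_Z/d\mathbb P_{0,Z}$ under $\mathbb P_0$ is $(m^m/m!)\operatorname{per}\Gamma$.

Let $z$ be complex Gaussian with covariance $\Gamma$, and let $\tau=m/(m+1)$. Wick's formula and the AM--GM inequality give
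\[
\frac{m^m}{m!}\operatorname{per}\Gamma=\frac{m^m}{m!}\E\prod_j|z_j|^2\le\frac{\E\|z\|^{2m}}{m!}\le\frac{\tau^{-m}}{\det(I-\tau\Gamma)}\le e(m+1)^{\tr\Gamma}.
\]
So the last relative entropy in \eqref{gapkl} is at most $1+\ell\tr\Gamma$.

\textbf{Step 3: the trace.} Clearly $\tr\Gamma\le\int\max_jP_j\le s+1$. Let $N=N_{\sqrt2M}(d,1/s)$, and for each nonzero column let $v_j$ be the approximation of $P_j$. By \eqref{omega}, $\|v_j\|_1\le3$. Among the $v_j$, choose a basis of their span with maximal determinant in absolute value. By Cramer's rule every $v_j$ has coordinates in $[-1,1]$, so $\int\max_j|v_j|\le3N$.

Since $\chi(1/2)=1/6$, we have pointwise
\[
P_j\le2|v_j|+6P_j\,\chi\big((P_j-v_j)/P_j\big).
\]
The zero columns contribute one more density. Hence $\int\max_jP_j\le6N+7$, which completes the proof. \qed

\subsection{Proof of Theorem \ref{oracle}}
Write $\bar f=P_{\bar Q}$ and $H_Q=H(\bar f,P_Q)$.

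\textbf{Step 1: a prior with few atoms.} We match generalized moments, as in \cite{gv}. Take approximations $v_\theta$ of accuracy $1/s$ for the nonzero columns, and put $v_0=P_0$. By Carath\'eodory's theorem, the nonzero columns can be reweighted to give a prior $Q'$ with at most $N_*+1$ atoms, the same mass at zero, and $\int v_\theta\,dQ'=\int v_\theta\,d\bar Q=:v$.

The nonzero columns have total mass at most $s/m$. By convexity, $\omega(\bar f,v)$ and $\omega(P_{Q'},v)$ are at most $1/m$, and so $H_{Q'}^2\le8/m$. Rounding atoms and weights changes $P_{Q'}$ by at most $2/m$ in $L^1$. We obtain $Q_0\in\mathcal Q$ with
\[
H^2_{Q_0}\le C/m,\qquad\len(Q_0)\le8d\ell N_*.
\]
For $x\ge0$ we have $x\log x-x+1\le3(1+\log_+x)(x-1)^2/(x+1)$. Also $\log(\bar f/P_{Q_0})(y)\le2\ell\|y\|_1+d\ell^2/2$. Splitting the integral at $\|y\|_\infty=5\ell$ and using Gaussian tails gives
\[
m\KL(\bar f\|P_{Q_0})\le Cd\ell^2.
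\]

\textbf{Step 2: density estimation.} If random variables $V_Q$ satisfy $\E e^{V_Q}\le1$, then Jensen's inequality and $\sum_Qe^{-\len(Q)}\le1$ imply
\begin{equation}\label{maximal}
\E V_{\hat Q}\le\E\len(\hat Q).
\end{equation}
The ratio $P_Q/\bar f$ is a symmetric function. By independence and the AM--GM inequality,
\[
\E\prod_j\sqrt{\frac{P_Q}{\bar f}(Y_j)}=\prod_j\int\sqrt{\frac{P_Q}{\bar f}}\,P_{\beta_j}\le\Big(\int\sqrt{P_Q\bar f}\Big)^m\le e^{-mH_Q^2/2}.
\]
Apply \eqref{maximal} to $V_Q=\frac12\sum_j\log(P_Q/\bar f)(Y_j)+mH_Q^2/2$, and compare $\hat Q$ with $Q_0$ in \eqref{est}. This gives
\begin{equation}\label{mdl}
\E\Big[\frac m2H_{\hat Q}^2+\len(\hat Q)\Big]\le\frac m2\KL(\bar f\|P_{Q_0})+2\len(Q_0)\le Cd\ell^2N_*.
\end{equation}

\textbf{Step 3: the regret.} The sum $X_Q=\sum_j\|t_Q(Y_j)-t_{\bar Q}(Y_j)\|^2$ has independent terms in $[0,4d\ell^2]$. By Lemma \ref{score}, its mean is
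\[
x_Q=m\int\|t_Q-t_{\bar Q}\|^2\bar f\le Cd\ell^6mH_Q^2+C.
\]
Since $e^x\le1+2x$ on $[0,1]$, we may apply \eqref{maximal} to $V_Q=(X_Q-2x_Q)/(4d\ell^2)$. With \eqref{mdl}, we get
\[
\E\|\hat\beta-\bar T\|^2=\E X_{\hat Q}\le Cd^2\ell^8N_*.
\]
By symmetry this expectation is the same under the orbit prior. Under that prior,
\[
R(\hat\beta,\beta)-R^*(\beta)=\E\|\hat\beta-T^*\|^2\le2\E\|\hat\beta-\bar T\|^2+2\E\|\bar T-T^*\|^2.
\]
Lemma \ref{gap} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}
(i) Let $M=C_0\sqrt{\log p}$, and cut $[-\sqrt2M,\sqrt2M]$ into $J=O(\sqrt{\log p})$ intervals of length at most two. Then $P_\theta$ is the symmetrized product of at most $J$ densities of the same kind, one for the entries in each interval. After translation, \eqref{omega} shows that a factor with $n$ entries can be approximated to $L^1$ accuracy $p^{-2}$ in a space of dimension $N_1(n,p^{-5})$. The product then has error at most $1/p$.

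There are at most $(d+1)^J$ ways to choose the numbers of entries in the intervals. The second part of Theorem \ref{dim}, applied with group size $\lceil\exp(\log^{1/4}p)\rceil$, gives
\[
\log N_{\sqrt2M}(d,1/p)\le CJ\sqrt{\log p/\log\log p}=o(\log p).
\]
Now apply Theorem \ref{oracle}.

(ii) Truncating the Hermite series gives $N_{\sqrt2M}(1,1/d)\le C\log d$. So each column has regret at most $C\log^9d$ against its own oracle. Revealing the order of the columns can only lower the Bayes risk, so $R^*(\beta)\ge\sum_jR^*(\beta_j)$. \qed

\section{Proof of minimax lower bound}

\subsection{Proof of Lemma \ref{reduce}}
Take an estimator with worst-case regret $R$. Its regret under $\Pi$ equals $\sum_j\E\|\hat\beta_j-t_\Pi(Y_j)\|^2$. Given $m-1$ columns and a point $y$, insert $y$ in position $j$, take the $j$-th output, average over $j$, and clip to $[-M,M]^d$. This defines $\hat t(y)$ with
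\[
\E\int\|\hat t-t_\Pi\|^2F_\Pi\le R/m\qquad\text{for every }\Pi.
\]
For $u\in(0,1]$ and independent Gaussian noise $\xi'_j$, the columns $\sqrt uY_j+\sqrt{1-u}\,\xi_j'$ follow the model with all means multiplied by $\sqrt u$. That model is again in the class. Let $\hat t_u$ be computed from these columns.

Let $\theta$ be the mean of a fresh column and $W$ a Brownian motion. In its own filtration, $X_u=u\theta+W_u$ is a diffusion with drift $\E[\theta\mid X_u]$, and $X_1$ has density $F_\Pi$. Estimate the drift by $u^{-1/2}\hat t_u(X_u/\sqrt u)$ for $u\ge p^{-2}$, and by zero before that time. The mean squared error is at most $R/(mu)$ in the first case and $dM^2$ in the second.

Let $\hat F$ be the density at time one of the diffusion with this bounded estimated drift. Girsanov's theorem and data processing give
\[
\E H^2(F_\Pi,\hat F)\le\E\KL(F_\Pi\|\hat F)\le\frac{dM^2}{2p^2}+\frac R{2m}\int_{p^{-2}}^1\frac{du}u\le\frac{M^2}{mp}+\frac{R\log p}m.
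\]
Taking the infimum over estimators proves the lemma. \qed

\subsection{Proof of Lemma \ref{types}}
Let $\mathcal L_k$ be the Legendre polynomials rescaled to $[-M,M]$, with $|\mathcal L_k|\le1$. They are orthogonal under $U$, and $\int x^k\mathcal L_k\,dU\ge(M/2)^k/(2k+1)$. Consider
\[
G=\Big(1+\sum_{k=1}^Kc_k\mathcal L_k\Big)U,\qquad|c_k|\le\frac1{2K}.
\]
If two coefficient vectors first differ at index $k$, their $k$-th moments show that $\|G-G'\|_*\ge|c_k-c_k'|/(C^k\sqrt{k!})$. Let $c_k$ range over a grid of spacing $d^{-1/2+\delta}C^k\sqrt{k!}$. By \eqref{stirling}, the logarithm of the number of choices is at least
\[
\tfrac12\sum_k\log_+(d^{1-2\delta}/k!)-O(K^2)=\big((1-2\delta)^2-o(1)\big)a(d).
\]
Keep $N_0$ of them. By \eqref{star} and a union bound, the error probability is at most $N_0\exp(-d^{2\delta}/16)\le\exp(-d^\delta)$. \qed

\subsection{Proof of Theorem \ref{lower}}
Let $L=\log m$, and take $\delta$ small in terms of $\varepsilon$. By Lemma \ref{reduce}, it suffices to show that $m\mathcal D(m)\ge c\min\{m,e^{(1-\varepsilon)\Psi}\}$. We use Assouad's lemma \cite{tsybakov} in the following form. If densities indexed by $\{\pm1\}^N$ satisfy $H^2\le1/m$ for neighbouring indices, then every estimator based on $m$ observations has expected Hamming error at least $cN$ at some index.

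\textbf{Case 1: $L\le\log^3d$.} Here $b(m)=o(a(d))$. Let $N$ be the largest even number not exceeding $\min\{m,N_0\}$. Arrange $N$ of the types from Lemma \ref{types} in pairs. Give the $i$-th pair the weights $(1\pm\epsilon_i\rho)/N$, where $\epsilon_i\in\{\pm1\}$ and $\rho=\frac14\sqrt{N/m}$.

By data processing, neighbouring mixtures have $H^2\le1/m$. The classifier of Lemma \ref{types} shows that $\|\sum c_\alpha f_{G_\alpha}^{\otimes d}\|_1\ge\frac12\sum|c_\alpha|$ for all real $c_\alpha$. Assouad's lemma thus gives an $L^1$ risk of at least $c\rho$. Since $H^2\ge\|\cdot\|_1^2/4$, we obtain $m\mathcal D(m)\ge cN$.

\textbf{Case 2: $L>\log^3d$.} If $L\le\log^5d$, use the $N_0$ types of Lemma \ref{types}. Otherwise $a(d)=o(b(m))$, and we use the single type $U$ with the trivial classifier.

\emph{Step 1: partitions.} Put
\[
n=\lfloor(2-\delta)L/\log L\rfloor,\qquad D=\lceil\sqrt n\log^{1/4}n\rceil.
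\]
Then $D\le d/2$, $D^2+D\log d=o(L)$, and $D^n=m^{1-\delta/2+o(1)}$. Let $\mathcal P$ be the set of nonempty partitions of size at most $n$ that fit in a $D\times D$ box.

From any partition of $n$, remove the rows longer than $D$, and then the columns longer than $D$. What remains is empty or lies in $\mathcal P$. Up to transposition, each removed piece is a partition of size at most $n$ with at most $r=\lfloor n/D\rfloor=o(\sqrt n)$ parts. Adding $(r,r-1,\dots,1)$ makes its parts distinct, so there are at most $\binom{2n}r/r!=e^{o(\sqrt n)}$ such pieces.

The number of partitions of $n$ is $\exp\{(1+o(1))\pi\sqrt{2n/3}\}$ \cite{hardy}. Hence
\[
\log|\mathcal P|=(1+o(1))\sqrt{1-\delta/2}\;b(m).
\]
Let $N$ be the number of pairs $(\alpha,\lambda)$ of a type and a partition in $\mathcal P$. Then $e^{(1-\varepsilon)\Psi}\le N\le m^{o(1)}$.

\emph{Step 2: moving the moments.} For $1\le k\le D$, let
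\[
\nu_k=\sum_{j\le D}(2j+1)\,([x^k]\mathcal L_j)\,\mathcal L_j\,U,
\]
where $[x^k]$ extracts a coefficient. Then $\mu_l(\nu_k)=\mathbf 1\{l=k\}$ for $0\le l\le D$, and $|\nu_k|\le C^DU$. If $\|x\|_\infty\le\rho=1/(2dDC^D)$, then $G_{\alpha,x}=G_\alpha+\sum_kx_k\nu_k$ is a probability measure bounded by $(1+1/d)G_\alpha$. Its first $D$ moments are $\mu_k(G_\alpha)+x_k$, so they fill a cube of half-side $\rho$.

Consider a polynomial of total degree at most $D$ in $D$ variables, bounded by one on this cube. Chebyshev's growth bound along lines through the centre bounds it by $(C^D/\rho)^D$ on $[-1,1]^D$, with a new $C$. In one variable, the coefficients of a polynomial of degree $D$ are at most $C^D$ times its maximum on $[-1,1]$. Applying this to each variable in turn bounds all coefficients by
\[
T=\exp\{C(D^2+D\log d)\}=m^{o(1)}.
\]
By the Hahn--Banach and Riesz theorems, there are signed measures $\sigma_{\alpha\lambda}$ on $[-\rho,\rho]^D$, of total variation at most $T$ and total mass zero, such that
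\begin{equation}\label{dual}
\int\prod_i\mu_{\lambda_i'}(G_{\alpha,x})\,d\sigma_{\alpha\lambda}(x)=\mathbf 1\{\lambda'=\lambda\}\qquad(\lambda,\lambda'\in\mathcal P).
\end{equation}
Define
\[
g_{\alpha\lambda}=\int f_{G_{\alpha,x}}^{\otimes d}\,d\sigma_{\alpha\lambda}(x),\qquad
F_0=\frac1{T_0}\sum_{\alpha,\lambda}\int f_{G_{\alpha,x}}^{\otimes d}\,d|\sigma_{\alpha\lambda}|(x),
\]
where $T_0\le NT$ makes $F_0$ a density. Whenever $\|c\|_\infty\le1/(4T_0)$, the function $F_0+\sum c_{\alpha\lambda}g_{\alpha\lambda}$ belongs to $\mathcal F$ and lies between $\frac34F_0$ and $\frac54F_0$.

\emph{Step 3: the perturbations are well separated.} Let $\hat\alpha(y)$ be the classifier applied to the last $d-D$ coordinates. Define
\[
u_{\alpha\lambda}(y)=\mathbf 1\{\hat\alpha(y)=\alpha\}\prod_i\He_{\lambda_i}(y_i).
\]
By \eqref{hermite}, $\int u_{\alpha\lambda}^2F_0\le\{D(1+M^2)\}^n=m^{1-\delta/2+o(1)}$.

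Under $G_{\alpha,x}$, the indicator and the product are independent. The classifier errs with probability at most $\exp(1-d^\delta)$, and never if there is a single type. When there are several types, $L\le\log^5d$, so this probability is smaller than every power of $1/m$. By \eqref{dual}, the matrix $(\int u_{\alpha'\lambda'}g_{\alpha\lambda})$ therefore differs from the identity by $o(1/N)$ in each entry. Testing against the $u_{\alpha\lambda}$ with the largest $|c_{\alpha\lambda}|$ gives
\begin{equation}\label{separated}
\Big\|\sum c_{\alpha\lambda}g_{\alpha\lambda}\Big\|_{F_0}\ge m^{-1/2+\delta/4-o(1)}\|c\|_\infty.
\end{equation}

\emph{Step 4: a hypercube.} By \eqref{separated}, the $g_{\alpha\lambda}$ span a space of dimension $N$. Let $e_1,\dots,e_N$ be a basis of it that is orthonormal for $\|\cdot\|_{F_0}$, and put
\[
F_\epsilon=F_0+\frac1{4\sqrt m}\sum_i\epsilon_ie_i,\qquad\epsilon\in\{\pm1\}^N.
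\]
By \eqref{separated}, the coefficients of $F_\epsilon-F_0$ in the basis $g_{\alpha\lambda}$ are at most $m^{-\delta/4+o(1)}\le1/(4T_0)$. So $F_\epsilon\in\mathcal F$ and $\frac34F_0\le F_\epsilon\le\frac54F_0$. If $\epsilon$ and $\epsilon'$ differ in $k$ places, it follows that
\[
\frac k{20m}\le H^2(F_\epsilon,F_{\epsilon'})\le\frac k{12m}.
\]
Assouad's lemma gives $m\mathcal D(m)\ge cN$. \qed

\subsection{Proof of Theorem \ref{main}}
(i) Combine \eqref{compare}, Theorems \ref{dim}--\ref{lower} and Corollary \ref{cor}(ii). Here $d^2\ell^8=e^{o(\Psi)}$. Moreover $\log\log p=O(\log\log d)$ whenever $\log m\le2\Psi(m,d)$.

(ii) The upper bound follows from Theorems \ref{dim} and \ref{oracle}, since $\ell\le Cd$. The lower bound is trivial if $s\le d^2$. Otherwise let $s'=\lfloor s/d\rfloor$. Fill $s'$ columns from a hierarchical prior $\Pi$ on $[M/2,M]$, and set the others to zero. The array lies in $\mathcal{DS}_M(s,s_0)$.

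Consider the rule that applies $t_\Pi$ to a column if its average exceeds $M/4$, and returns zero otherwise. It is symmetric, so
\[
\E R^*(\beta)\le s'\mmse(\Pi)+mdM^2e^{-dM^2/32}=s'\mmse(\Pi)+o(1).
\]
Zero columns can be simulated. After a translation, we get $\cR(\mathcal{DS}_M(s,s_0))\ge\cR_H(s',d)-o(1)$, where the right side has amplitude $M/4$. Now apply Theorem \ref{lower}, noting that $\log s'=\log s-O(\log d)$ and $\Psi(s',d)\sim\Psi(s,d)$. \qed

\section{Proof for random coefficients}

\subsection{Proof of Theorem \ref{threshold}}
Part (ii) follows from \eqref{compare} and Theorems \ref{dim} and \ref{oracle}, which give $\cR_H(m,d)\le m^{1-c(\varepsilon)}$. For (i), only the lower bound remains to be proved. Define the Bayes regret of one column by
\[
\mathcal B(\Pi)=\mmse(\Pi)-\int\mmse(\delta_G)\,d\Pi(G).
\]
It is concave in $\Pi$. It equals the minimum of $d\,\E\int(\hat t-t_G)^2f_G$ over rules $\hat t$ built from $d-1$ observations of $f_G$, where $G\sim\Pi$.

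The risk is convex and lower semicontinuous on the weak$^*$ compact set of estimators with values in $[-M,M]^d$. The minimax theorem therefore gives a finitely supported $\Pi_0$ with $\mathcal B(\Pi_0)\ge r(d)-1$.

\textbf{Step 1: a faint label preserves the difficulty.} Let $\delta=\varepsilon/6$ and $\eta=d^{-\delta/2}$. Take the types of Lemma \ref{types}. Let $\Pi_\alpha$ be the law of $\tilde G=(1-\eta)G+\eta G_\alpha$ for $G\sim\Pi_0$. We claim that, uniformly in $\alpha$,
\begin{equation}\label{label}
\mathcal B(\Pi_\alpha)\ge(1-o(1))r(d).
\end{equation}
The label changes the posterior mean by
\[
\Delta_G=t_{\tilde G}-t_G=\frac{\eta f_{G_\alpha}}{(1-\eta)f_G+\eta f_{G_\alpha}}\,(t_{G_\alpha}-t_G).
\]
The cells in the proof of Lemma \ref{low} give a Hellinger $d^{-1/2}$-net of $\{f_G\}$ of cardinality $e^{O(\log^2d)}$. The Le Cam--Birg\'e estimator \cite{birge} on this net yields, from $d-1$ observations, a distribution $\hat G$ on $[-M,M]$ with $\E H^2(f_{\hat G},f_G)\le C\log^2d/d$.

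For $|y|\le M+3\sqrt{\log d}$, the ratio of any two densities $f_G$ is $d^{o(1)}$. On this interval,
\[
|\Delta_{\hat G}-\Delta_G|\le\eta d^{o(1)}\Big(|t_{\hat G}-t_G|+\frac{|f_{\hat G}-f_G|}{f_{\hat G}+f_G}\Big).
\]
Its complement has $f_G$-measure $O(d^{-4})$, and $|\Delta_G|\le2M$ everywhere. Lemma \ref{score}, in dimension one and with $\ell=\log(3d)$, now gives
\[
d\,\E\int(\Delta_{\hat G}-\Delta_G)^2f_G=o(1).
\]
Given observations of $f_G$, replace each with probability $\eta$ by a draw from $f_{G_\alpha}$. Compute the Bayes rule $\hat t$ for $\Pi_\alpha$ from the result, and estimate $t_G$ by $\hat t-\Delta_{\hat G}$. Since $f_G\le f_{\tilde G}/(1-\eta)$, the triangle inequality gives
\[
\sqrt{\mathcal B(\Pi_0)}\le\sqrt{\mathcal B(\Pi_\alpha)/(1-\eta)}+o(1).
\]
This proves \eqref{label}.

Let $\Pi^*$ be the average of the $\Pi_\alpha$. By concavity, $\mathcal B(\Pi^*)\ge(1-o(1))r(d)$. Put $\rho=\eta d^{-1/2+\delta}/3$. For fixed $G$, at most one label puts $\tilde G$ in a given $\|\cdot\|_*$ ball of radius $\rho$. So every such ball has $\Pi^*$-mass at most $1/N_0$.

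\textbf{Step 2: a list known only to the oracle.} Let $\Pi$ be the uniform distribution on a list of $J=md^2$ independent draws from $\Pi^*$. Fix a column $j$. With probability at least $1-d^{-2}$, no other column uses the same position in the list. Given this event, column $j$ is independent of the others and follows $\Pi^*$. Every estimator therefore satisfies
\begin{equation}\label{stat}
\E\|\hat\beta_j-\beta_j\|^2\ge(1-d^{-2})\mmse(\Pi^*)\ge\mmse(\Pi^*)-M^2/d.
\end{equation}

An oracle who knows $\Pi$ can select from the list by maximum likelihood, and then use the Bayes rule of the selected distribution. Some other entry lies within distance $\rho$ of $G_j$ with probability at most $J/N_0$. By \eqref{star}, each entry outside that ball matches or beats the likelihood of $G_j$ with probability at most $\exp(-d\rho^2/8)$. The selection thus fails with probability at most
\[
J/N_0+J\exp(-d^\delta/72)\le d^{-2}
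\]
for large $d$, because $m\le e^{(1-6\delta)a(d)}$. Hence
\begin{equation}\label{orac}
\E\mmse(\Pi)\le\int\mmse(\delta_G)\,d\Pi^*(G)+4M^2/d.
\end{equation}
Subtract \eqref{orac} from \eqref{stat} and sum over $j$. The worst-case regret is at least its average over the random $\Pi$, so
\[
\cR_H(m,d)\ge m\{\mathcal B(\Pi^*)-5M^2/d\}\ge(1-o(1))\,m\,r(d).
\]
This completes the proof. \qed

\end{document}
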